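# None for Any: A Stable Mechanism That Resists Two-Sided Manipulation by Fixed Coalitions in Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the deferred acceptance (DA) algorithm, a man can reorder his list, keep his own partner, and improve the partners of women. No stable mechanism excludes such *no-regret* misreports on both sides in every instance. We show that the situation is different in typical instances. We consider markets with $n$ men and $n$ women in which true preferences are independent and uniformly random, and every report must be a complete list.

Our main result is a deterministic, polynomial-time mechanism that always returns a stable matching and has the following property. Fix $\varepsilon>0$ and, before preferences are drawn, any coalition of at most $n^{1/3-\varepsilon}$ men and women. With probability tending to one, every joint misreport by its members either strictly hurts a misreporting agent or leaves the *entire matching* unchanged. By contrast, a single fixed man can manipulate DA without regret with probability tending to one. Yet the two mechanisms give the same partner to all but a vanishing fraction of the agents.

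## 1 Introduction

The *deferred acceptance* algorithm (Gale and Shapley, 1962) is the standard way to clear a two-sided market. It always finds a stable matching, and no agent on the proposing side, the *men*, can obtain a better partner by lying (Dubins and Freedman, 1981; Roth, 1982).

This guarantee does not limit what a man can do for others. Hosseini, Umar, and Vaish (2021, 2022) studied *two-sided* manipulation, in which a man acts as an *accomplice* and misreports without harming himself. He may do so for one woman, jointly with one woman ("two for one"), or for all women ("one for all"). They showed that optimal strategies can be computed efficiently, found such strategies to be common in simulations with uniformly random preferences, and asked about arbitrary coalitions of men and women.

**From attack to defense.** These findings raise a design question: can a clearinghouse remove two-sided manipulation without giving up stability?

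In the worst case it cannot. Every stable mechanism sometimes lets an agent gain by lying (Roth, 1982). Every stable mechanism is also *bossy*: it sometimes lets an agent change the partners of others while keeping their own (Kojima, 2010). DA is non-bossy for women but bossy for men (Hosseini et al., 2022), so letting women propose only moves the problem to the other side.

**Our contributions.** We answer the question positively for uniformly random markets with $n$ agents per side and complete reported lists (see Table 1). Call a coalition *powerless* if its members cannot change anyone's partner without hurting a member who misreports.

- **None for any.** We construct a stable, polynomial-time mechanism under which any coalition of at most $n^{1/3-\varepsilon}$ agents, fixed in advance, is powerless with probability $1-o(1)$ (Theorem 1). The coalition may contain men and women, and may see all preferences before choosing its reports and beneficiaries. This excludes self, accomplice, two-for-one, and one-for-all manipulation by its members at once.
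- **Comparison with DA.** Under DA, a single fixed man has a no-regret one-for-all manipulation with probability $1-o(1)$. Our mechanism departs from DA for only $o(n)$ agents (Theorem 2).

| Mechanism | Profile | Who misreports? | Powerless? | Reference |
|---|---|---|---|---|
| Any stable mechanism | Worst case | One agent | No | Roth (1982); Kojima (2010) |
| DA | Uniformly random | One fixed man | No, with probability $1-o(1)$ | **Theorem 2** |
| Sentinel (stable) | Uniformly random | A fixed set of at most $n^{1/3-\varepsilon}$ agents | Yes, with probability $1-o(1)$ | **Theorem 1** |

*Table 1: Known and new results. The new results assume complete reported lists.*

**Related Work.** Manipulation of DA by reordering complete lists has been studied for one woman (Teo et al., 2001), for coalitions of men (Huang, 2006), and for coalitions of women (Kobayashi and Matsui, 2010; Shen et al., 2021). Hosseini et al. (2025) study games among accomplices. These works keep DA fixed.

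Closest in spirit are the large-market results of Immorlica and Mahdian (2015), Kojima and Pathak (2009), Ashlagi et al. (2017), and Lee (2017). They limit the manipulators' *own* gains, in models where most agents have unique or nearly equivalent stable partners. They do not give non-bossiness. In our model a typical agent has order $\ln n$ stable partners (Knuth et al., 1990). This is also why complete lists are needed: if lists can be cut short, anyone who does not receive their best stable partner can gain (see Gale and Sotomayor, 1985).

Kuwahara and Sugano (2026) take the opposite route. They require exact group strategyproofness on both sides, and show that this forces about $n^2/2$ blocking pairs in the worst case. We keep exact stability.

Our mechanism uses the fact that cutting one list can move the DA outcome far through the set of stable matchings (Kupfer, 2020, 2026; Ndiaye et al., 2021). The analysis uses the suitor graph of Kobayashi and Matsui (2010), the rejection chains of McVitie and Wilson (1971), and the random-cost model of Knuth (1997) and Pittel (1989). The scaling of rotation lengths was studied heuristically by Oméro et al. (1997).

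## 2 Preliminaries

**Problem instance.** There are $n$ men and $n$ women. A *profile* $\succ$ gives each agent a strict ranking of the whole other side. We write $r_m(w)$ for the position of $w$ in the list of $m$. Matchings are perfect. A man and a woman *block* a matching if they prefer each other to their partners, and a matching is *stable* if no pair blocks it.

**The lattice.** For stable matchings, write $\alpha\le\beta$ if all men weakly prefer $\alpha$, or equivalently if all women weakly prefer $\beta$. The set $S_\succ$ of stable matchings is a lattice. The join $\alpha\vee\beta$ gives each man the worse of his two partners, and the meet $\alpha\wedge\beta$ gives him the better. The least element is $\mu=\mathrm{DA}(\succ)$.

**Suitors and rotations.** Fix a stable matching $\alpha$. A *suitor* of an agent $a$, on either side, is an agent who prefers $a$ to their own partner. By stability, $a$ ranks all suitors below $\alpha(a)$. Let $\sigma_1(a)$ and $\sigma_2(a)$ be the favorite and second-favorite suitors of $a$, when they exist, and put
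$$f(a)=\alpha(\sigma_1(a)),\qquad f_2(a)=\alpha(\sigma_2(a)).$$
The *path* of $a$ is $\mathrm{Path}(a)=\{a,f(a),f(f(a)),\dots\}$.

A cycle of $f$ among men is a *rotation*, and one among women is a *reverse rotation*. *Eliminating* such a cycle gives each agent on it their favorite suitor. The result is a greater stable matching for a rotation and a smaller one for a reverse rotation.

**No-regret manipulation.** A mechanism $\varphi$ maps profiles to matchings. A set $C$ of agents is *powerless* at $\succ$ if, for every profile $\succ'$ that agrees with $\succ$ outside $C$, one of the following holds:

- $\varphi(\succ')=\varphi(\succ)$;
- some agent whose list was changed strictly prefers $\varphi(\succ)$ to $\varphi(\succ')$ under their true list.

Members of $C$ who remain truthful need not be protected. Hence every subset of a powerless set is powerless.

**Random markets.** In a *uniformly random* profile, all lists are independent uniform permutations. "With high probability" (w.h.p.) means with probability $1-o(1)$. The notation $\widetilde O$ hides fixed powers of $\ln n$. In all estimates, $n$ is sufficiently large.

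Known results are collected in Appendix A, and proofs not given in the text appear in Appendices B and C.

## 3 None for Any: Making a Coalition Powerless

We begin with a complete-list variant of Kojima's (2010) example, which shows the obstacle.

**Example 1 (Every stable mechanism admits an accomplice).** In the following profile, the dots are arbitrary.

| Men | Women |
|---|---|
| $m_1: w_1\ w_4\ w_2\ w_3$ | $w_1: m_2\ m_3\ m_1\ m_4$ |
| $m_2: w_2\ w_1\ \dots$ | $w_2: m_1\ m_2\ \dots$ |
| $m_3: w_3\ \dots$ | $w_3: m_3\ \dots$ |
| $m_4: w_4\ \dots$ | $w_4: m_4\ \dots$ |

There are two stable matchings: $\alpha$ gives every man his first choice, and $\beta$ gives every woman hers. If $m_3$ moves $w_1$ to the top of his list, only $\beta$ is stable. If instead $w_4$ moves $m_1$ to the top of hers, only $\alpha$ is stable. Whichever matching a mechanism selects, one of these two agents can overturn it without regret. ∎

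Thus a man can force a rotation that does not involve him, and a woman can prevent one. We look for a place in the lattice where few agents can do either, and which a small coalition cannot shift.

### 3.1 The Sentinel Mechanism

Set
$$K=\lceil\ln^4 n\rceil,\qquad T=n\big(\ln n+\sqrt{\ln n}\big),\qquad L=K^2n^{2/3},\qquad s=\lceil n^{1/3}\rceil .$$
The *clock* of a matching is
$$\tau(\alpha)=\sum_{m}\min\{r_m(\alpha(m)),K\}.$$
It is nondecreasing along the lattice, and one agent's report affects the clock of a given matching by at most $K$.

The men $m_1,\dots,m_s$ are the *sentinels*. For a man $m$ and a position $r$, let $\nu_{m,r}$ be the greatest stable matching that gives $m$ one of his top $r$ choices, if one exists. When $m$ is a sentinel, we call $\nu_{m,r}$ a *candidate*. Every rotation at this candidate contains $m$, so no rotation can be forced there without moving a sentinel.

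> **Algorithm 1: The Sentinel mechanism $\Phi$**
>
> **Input:** A reported profile.
>
> 1. Compute all candidates. To find $\nu_{m,r}$, run women-proposing DA with the list of $m$ cut after position $r$.
> 2. If some candidate has clock in $[T-L,T]$, return such a candidate with the largest clock.
> 3. Otherwise, start from the DA matching. While the clock is below $T-2L$ and a rotation exists, eliminate one. Return the result.
>
> All ties are broken by agent index.

**Theorem 1.** *The mechanism $\Phi$ is deterministic, runs in $O(n^4)$ time, and always returns a matching that is stable for the reported complete lists. If $\succ$ is uniformly random with $n$ men and $n$ women, then for every fixed $\varepsilon\in(0,1/3)$,*
$$\max_{C:\ |C|\le n^{1/3-\varepsilon}}\ \Pr\big[\,C\text{ is not powerless at }\succ\text{ under }\Phi\,\big]\longrightarrow 0 .$$

**Corollary 1.** *In the same model, w.h.p. all but at most $n^{2/3+\varepsilon}$ agents are individually powerless under $\Phi$.*

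*Proof.* At a profile with more exceptions, a uniformly random set of $\lfloor n^{1/3-\varepsilon/2}\rfloor$ agents contains one with probability $1-o(1)$. By Theorem 1, such profiles have probability $o(1)$. ∎

### 3.2 The Lattice near the Selected Matching

The analysis starts from a birthday bound on paths. Let $\ell_q=\sqrt{qn}\,\ln^2 n$.

**Lemma 1 (Paths are short).** *Consider a uniformly random market with $n'\le n$ agents per side, and let $q\ge1$ be an integer. With probability at least $1-n^{-10q}$, at every stable matching, any $q$ paths on one side together cover at most $\ell_q$ agents.*

Next we show that the relevant part of the lattice is almost a chain. Call a stable matching *early* if its clock is at most $2T$. Let $\underline\lambda(t)$ be the meet of all stable matchings with clock at least $t$, and $\overline\lambda(t)$ the join of all those with clock at most $t$.

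**Lemma 2 (The lattice is thin).** *There is a number $H=\widetilde O(\sqrt n)$ such that a uniformly random market w.h.p. satisfies the following.*

*(a) At every early matching, each man has his partner and at least two suitors among his top $K$ choices.*

*(b) Eliminating a rotation or reverse rotation changes the clock by at most $H$. If $\alpha,\beta$ are stable and $\alpha\wedge\beta$ is early, then $\min\{\tau(\alpha),\tau(\beta)\}\le\tau(\alpha\wedge\beta)+H$.*

*(c) For $|t-T|\le n$, both $\underline\lambda(t)$ and $\overline\lambda(t)$ exist and have clock within $H$ of $t$.*

*(d) At every early matching with clock at least $T-n$, each woman has at least two suitors.*

Put $\lambda_0=\underline\lambda(T-4L)$ and $\lambda_1=\overline\lambda(T+4L)$. The *window* is the set of stable $\alpha$ with $\lambda_0\le\alpha\le\lambda_1$. It contains every stable matching whose clock is within $4L$ of $T$.

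Now fix a coalition $C$. A *contact* is a man who belongs to $C$ or has a woman of $C$ among his true top $K$ choices.

A coalition might create a new rotation by hiding some of its members as suitors. To capture this, define a *$C$-cycle* at $\alpha$ to be a cyclic sequence $a_1,\dots,a_k$ of distinct agents on one side such that, for each $i$:

- $\alpha(a_{i+1})$ is a suitor of $a_i$;
- every suitor whom $a_i$ prefers to $\alpha(a_{i+1})$ belongs to $C$.

**Lemma 3 (The coalition misses the window).** *Let $\succ$ be uniformly random and let $C$ be fixed, with $|C|\le n^{1/3-\varepsilon}$. The following hold w.h.p., uniformly in $C$.*

*(a) Every contact has the same partner throughout the window.*

*(b) No man at $\lambda_1$, and no woman at $\lambda_0$, has both of their two favorite suitors in $C$.*

*(c) At every matching in the window, every $C$-cycle is a cycle of $f$.*

*(d) At every matching in the window, at most $n^{2/3-\varepsilon}$ men have a contact on their path.*

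*(e) In every profile that agrees with $\succ$ outside $C$, eliminating any rotation changes that profile's clock by at most $L$.*

Finally, the sentinels are numerous enough to supply a candidate near $T$, and sparse enough that nearby candidates are comparable. Let $\delta=2Kn^{2/3-\varepsilon}$. Both $\delta$ and $H$ are $o(L)$.

**Lemma 4 (The selection has a margin).** *For uniformly random $\succ$, w.h.p. $\nu=\Phi(\succ)$ is a candidate with $T-2L/3\le\tau(\nu)\le T-\delta$. Moreover, $\alpha\le\nu$ whenever $\alpha$ is a stable matching with clock at most $T-L/2$, or a candidate with clock at most $T+\delta$.*

### 3.3 Proof of Theorem 1

Stability follows from Proposition 1 in Appendix A. There are at most $sn$ runs of DA in line 1 and at most $n^2$ eliminations in line 3, each taking $O(n^2)$ time.

The rest of the argument is deterministic. Suppose that $\succ$ and $C$ satisfy the conclusions of Lemmas 2–4. Let $\succ'$ agree with $\succ$ outside $C$, and put $\nu=\Phi(\succ)$ and $\nu'=\Phi(\succ')$. Assume that no misreporting agent is worse off in $\nu'$. We show that $\nu'=\nu$.

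All notions refer to the true profile unless stated otherwise. The clock $\tau'$ of $\succ'$ satisfies $|\tau'-\tau|\le K|C|\le\delta/2$. Since $\nu'$ is stable for $\succ'$, no two truthful agents block it.

**Step 1: Splitting the change.** Say that an agent *gains* or *loses* according to how $\nu'$ compares with $\nu$. Every loser is truthful. If $a$ gains, then $\nu'(a)$ loses, because $\nu$ is stable. If $a$ loses, then $\nu(a)$ gains, since otherwise two losers would block $\nu'$.

Hence, on each alternating cycle of $\nu$ and $\nu'$, all agents of one side gain and all agents of the other side lose. Let $X$ be the set of agents on cycles where women gain, and $Y$ the set on cycles where men gain.

Let $\nu^+$ equal $\nu'$ on $X$ and $\nu$ elsewhere. Let $\nu^-$ equal $\nu'$ on $Y$ and $\nu$ elsewhere. Thus $\nu^+$ gives each woman the better of her two partners, $\nu^-$ does so for each man, and
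$$\tau(\nu')=\tau(\nu^+)+\tau(\nu^-)-\tau(\nu).\tag{1}$$

**Step 2: Following the change by true rotations.** Say that $\alpha$ lies *between* $\nu$ and $\nu^+$ if each agent ranks their $\alpha$-partner weakly between their partners in these two matchings.

Suppose that $\alpha\ne\nu^+$ is in the window and lies between $\nu$ and $\nu^+$. Let $Z$ be the set of men whose partners in $\alpha$ and $\nu^+$ differ. These men belong to $X$, so they are truthful. For $m\in Z$, the woman $\nu^+(m)=\nu'(m)$ is a suitor of $m$ at $\alpha$. Let $g(m)$ be his favorite among this woman and his suitors outside $C$. Then $w=g(m)$ satisfies
$$\nu^+(w)\succeq_w m\succ_w\alpha(w).\tag{2}$$
This is clear if $w=\nu^+(m)$. Otherwise $w$ is truthful and $m$ prefers her to $\nu'(m)$, so $\nu^+(w)\succeq_w\nu'(w)\succ_w m$.

By (2), the map $m\mapsto\alpha(g(m))$ sends $Z$ into itself. It therefore has a cycle. This is a $C$-cycle, and hence a rotation by Lemma 3(c). By (2) and the choice of $g$, eliminating it gives a greater stable matching that still lies between $\nu$ and $\nu^+$.

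Start at $\nu$ and repeat this step until $\nu^+$ is reached or the clock exceeds $T+3L$. Apply the symmetric procedure, with reverse rotations, to $\nu^-$. Each step changes the clock by at most $H$. We obtain matchings $\alpha^+$ and $\alpha^-$ in the window such that:

- $\alpha^+$ lies between $\nu$ and $\nu^+$, and either $\alpha^+=\nu^+$ or $\tau(\alpha^+)>T+3L$;
- $\alpha^-$ lies between $\nu$ and $\nu^-$, and either $\alpha^-=\nu^-$ or $\tau(\alpha^-)<T-3L$.

**Step 3: The matching $\nu'$ is stable and lies in the window.** Let $\gamma$ equal $\alpha^+$ on $X$, $\alpha^-$ on $Y$, and $\nu$ elsewhere. Suppose that $(m,w)$ blocks $\gamma$.

- If $w\notin Y$, the pair also blocks $\alpha^+$.
- If $m\notin X$, the pair also blocks $\alpha^-$.
- If $m\in X$ and $w\in Y$, both are truthful and weakly prefer $\gamma$ to $\nu'$, so they block $\nu'$.

Each case is impossible, so $\gamma$ is stable. Since $\gamma\wedge\nu=\alpha^-$ and $\tau(\gamma)-\tau(\alpha^-)=\tau(\alpha^+)-\tau(\nu)$, Lemma 2(b) gives
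$$\min\{\tau(\alpha^+)-\tau(\nu),\ \tau(\nu)-\tau(\alpha^-)\}\le H.\tag{3}$$

We need two observations.

*(A) If $\alpha^-=\nu^-$, then $\tau'(\nu')\le T$. If in addition $\nu'$ is returned in line 3, then $\tau'(\nu')\le T-L$.*

By Lemmas 2(d) and 3(b), every woman has a truthful suitor at $\lambda_0$. Men weakly prefer $\lambda_0$ to $\nu^-$, and $\nu^-$ to $\nu'$, so he is also her suitor at $\nu'$. By Proposition 1(c), $\nu'\ne\mathrm{DA}(\succ')$. So if line 3 is used, it eliminates at least one rotation, and Lemma 3(e) gives $\tau'(\nu')\le T-L$. Line 2 only returns clocks up to $T$.

*(B) If $\alpha^+=\nu^+$, then $\tau'(\nu')\ge T-2L$.*

Symmetrically, every man has a truthful suitor at $\lambda_1$ and hence at $\nu'$. So $\succ'$ has a rotation at $\nu'$, and line 3 cannot stop there with a clock below $T-2L$. Line 2 only returns clocks of at least $T-L$.

Now suppose that $\alpha^+\ne\nu^+$. Then (3) gives $\tau(\nu)-\tau(\alpha^-)\le H$, so $\alpha^-=\nu^-$. By (1), $\tau(\nu')>T+3L-H$, contradicting (A). Likewise, $\alpha^-\ne\nu^-$ would give $\alpha^+=\nu^+$ and $\tau(\nu')<T-3L+H$, contradicting (B).

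Therefore $\nu'=\gamma$. It is stable and lies in the window, and the conclusions of both (A) and (B) hold.

**Step 4: We have $\nu'\le\nu$.** In the window, the partner and the suitors of a woman in $C$ are contacts. By Lemma 3(a), all members of $C$ keep their partners throughout the window, and the women of $C$ also keep their suitors. This has the following consequence.

*(U) If $\alpha\le\beta$ are in the window and $\alpha$ is stable for $\succ'$, then so is $\beta$.*

Indeed, suppose that $(m,w)$ blocks $\beta$ under $\succ'$. One of them belongs to $C$. The woman is either in $C$ with an unchanged partner, or truthful and weakly worse off in $\alpha$. So her report ranks $m$ above $\alpha(w)$. The man is either in $C$ with an unchanged partner, or a truthful suitor of $w\in C$. So his report ranks $w$ above $\alpha(m)$. The pair thus blocks $\alpha$ under $\succ'$, a contradiction.

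If $\nu'$ is returned in line 3, then $\tau(\nu')\le T-L/2$ by (A), and Lemma 4 gives $\nu'\le\nu$.

Otherwise $\nu'$ is a candidate for $\succ'$, defined by some sentinel $m'$. Eliminate any true rotation at $\nu'$. The result is in the window, so it is stable for $\succ'$ by (U). The men who moved are truthful and worse off. By the maximality of the candidate, $m'$ must be one of them.

Thus every true rotation at $\nu'$ contains $m'$. By Proposition 1(b), $\nu'$ is the greatest stable matching in which $m'$ does at least as well as in $\nu'$. So $\nu'$ is also a candidate for $\succ$. Its clock is at most $T+\delta$, and Lemma 4 again gives $\nu'\le\nu$.

**Step 5: We have $\nu'=\nu$.** By Step 4 and (U), $\nu$ is stable for $\succ'$. Let $m$ be a sentinel that defines $\nu$. Let $\hat\nu$ be the candidate for $\succ'$ obtained by cutting his reported list after $\nu(m)$. Then $\hat\nu$ is at least $\nu$ in the lattice of $\succ'$, and $\hat\nu(m)=\nu(m)$.

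Let $Z$ now be the set of men whose partners in $\nu$ and $\hat\nu$ differ, and take $f$ at $\nu$. We claim that $f(u)\in Z$ whenever $u\in Z$ is not a contact.

The woman $w=\sigma_1(u)$ is in the top $K$ of $u$. Hence $u$, $w$, and all women he prefers to $w$ are truthful. If $w$ kept her partner, stability of $\hat\nu$ for $\succ'$ would force $u$ to prefer $\hat\nu(u)$ to $w$. But then $\hat\nu(u)$ would be truthful and better off than in $\nu$. She would be a suitor of $u$ at $\nu$ whom he prefers to $w$, which is impossible. This proves the claim.

At $\nu$, every man has a suitor and every rotation contains $m$. So every man's path contains $m$, who is not in $Z$. By the claim, every man in $Z$ has a contact on his path, and Lemma 3(d) gives $K|Z|\le\delta/2$. With Lemma 4,
$$T-L\le\tau'(\nu)\le\tau'(\hat\nu)\le\tau(\nu)+\delta\le T .$$
Hence line 2 applies to $\succ'$, and $\tau'(\nu')\ge\tau'(\hat\nu)\ge\tau'(\nu)$.

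On the other hand, $\nu'\le\nu$. Any man whose partners in these two matchings differ is truthful and ranks both in his top $K$. So $\nu'\ne\nu$ would imply $\tau'(\nu')<\tau'(\nu)$. We conclude that $\nu'=\nu$. ∎

## 4 Comparison with Deferred Acceptance

One might suspect that Theorem 1 only reflects the size of the market, or that it requires an outcome very different from DA. Neither is the case.

**Theorem 2.** *Let $\succ$ be uniformly random with $n$ men and $n$ women.*

*(a) Under DA, a fixed man can w.h.p. promote one woman in his list so that he keeps his partner, no woman is worse off, and some woman is better off.*

*(b) The fraction of agents whose partners in $\Phi(\succ)$ and $\mathrm{DA}(\succ)$ differ tends to zero in probability.*

By part (a) and Markov's inequality, DA w.h.p. has $n-o(n)$ potential accomplices. By Corollary 1, the Sentinel mechanism has at most $n^{2/3+\varepsilon}$.

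## 5 Concluding Remarks

In uniformly random balanced markets with complete lists, stability is compatible with resistance to no-regret manipulation by any fixed coalition of up to $n^{1/3-\varepsilon}$ agents. The abundance of accomplices under DA comes from its choice of stable matching, and a small change to that choice removes it.

We do not know whether the exponent $1/3$ is optimal among stable mechanisms. Theorem 1 does not cover coalitions recruited after preferences are known, or agents willing to accept regret. The guarantee is asymptotic, and our parameters are not tuned for markets of practical size. Correlated preferences and many-to-one markets are further natural directions.

# Appendix

## A Useful Results from Prior Work

**Proposition 1** (see Gusfield and Irving, 1989, Chapters 1–2). *The following hold for every profile.*

*(a) The stable matchings form the lattice described in Section 2.*

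*(b) Eliminating a rotation at $\alpha$ gives a stable matching greater than $\alpha$. If $\beta>\alpha$ is stable, some such elimination gives a matching at most $\beta$. The symmetric statements hold for reverse rotations.*

*(c) At the DA matching, some woman has no suitor.*

*(d) If some stable matching gives $m$ one of his top $r$ choices, then women-proposing DA with his list cut after position $r$ returns $\nu_{m,r}$. Otherwise it leaves someone unmatched.*

Part (c) holds because the last woman to receive a first proposal receives no other. Part (d) holds because all stable matchings of the cut market match the same agents.

**Proposition 2** (Wilson, 1972; Pittel, 1989). *In a uniformly random market, $\mathbb E|S_\succ|\sim n\ln n/e$. The men's total rank under DA is stochastically dominated by the time needed to collect $n$ coupons. In probability, it is asymptotic to $n\ln n$, and the women's total rank is asymptotic to $n^2/\ln n$.*

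**Proposition 3** (Hosseini et al., 2021). *If a man moves some women above his DA partner and keeps that partner, the new DA matching is stable for the true profile.*

## B Omitted Material from Section 3

### B.1 Tools

**Lemma 5 (Persistence).** *Let $\alpha\le\beta$ be stable and let $m$ be a man. His suitors at $\beta$ are suitors at $\alpha$, as is $\beta(m)$ if she differs from $\alpha(m)$. If his favorite suitor at $\alpha$ has the same partner in both matchings, then so does he, and she remains his favorite suitor. The same holds for women when $\alpha\ge\beta$.*

*Proof.* The first statement holds because women weakly prefer $\beta$. If his favorite suitor $w$ keeps her partner, she is a suitor at $\beta$, so $m$ prefers $\beta(m)$ to $w$. Hence $\beta(m)$ is not a suitor at $\alpha$, and $\beta(m)=\alpha(m)$. ∎

**Planting a stable matching.** Generate the lists from independent uniform costs in $[0,1]$. The pair $(m,w)$ costs $x(m,w)$ to the man and $y(m,w)$ to the woman, and lower costs are preferred. Given a matching $\alpha$, let $x_m$ and $y_w$ be the agents' costs for their partners.

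To *plant* $\alpha$ means to condition on these costs and on the stability of $\alpha$. The other cost pairs are then independent, each uniform on the unit square minus $[0,x_m)\times[0,y_w)$.

Consequently, the ordered suitor lists of different men are independent. The list of $m$ contains each $w\ne\alpha(m)$ independently with probability
$$p_{mw}=\frac{(1-x_m)y_w}{1-x_my_w}\in\big[(1-x_m)y_w,\ y_w\big],$$
and its order is uniformly random. The symmetric statement holds for women. We use three facts.

*Union bound.* Suppose that an event has probability at most $\eta$ in every planting. Then it occurs at some stable matching with probability at most $\eta\,\mathbb E|S_\succ|\le\eta n^2$.

*Monotonicity.* Reveal an initial part of the suitor list of $m$. Among the remaining women other than $\alpha(m)$, those with larger $y_w$ are at least as likely to come next. Indeed, a list with entry set $U$ has probability proportional to $\frac1{|U|!}\prod_{w\in U}\frac{p_{mw}}{1-p_{mw}}$, and $p_{mw}$ increases with $y_w$. If $y_w\ge y_{w'}$, exchanging $w$ and $w'$ in a list where $w'$ comes next cannot lower its probability.

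*Inverse moments.* If $N$ is a sum of independent indicators, then
$$\frac1{1+\mathbb EN}\le\mathbb E\frac1{N+1}\le\frac1{\mathbb EN},\qquad \mathbb E\frac1{(N+1)(N+2)}\le\frac1{(\mathbb EN)^2}.\tag{4}$$
The first inequality is Jensen's. The others follow by integrating $\mathbb Et^N\le e^{-(1-t)\mathbb EN}$ against $1$ and $1-t$ over $[0,1]$.

Let $\theta=1/(50\ln n)$, and call a woman *heavy* at a matching if $y_w\ge\theta$.

**Lemma 6.** *In a uniformly random market with $n$ or $n-1$ agents per side, with $K,T,\theta$ defined from $n$, the following hold with probability $1-n^{-\omega(1)}$.*

*(a) Each woman is in the top $K$ of at most $2K$ men, and each of a man's top $K$ women costs him at most $2K/n$.*

*(b) Every early matching has at least $n/2$ heavy women.*

*(c) At every early matching, each man has at least two suitors, and hence also his partner, in his top $K$.*

*Proof.* Part (a) follows from Chernoff's bound.

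For (b), at most $0.24n$ men have rank above $9\ln n$ at an early matching. The number of pairs with $r_m(w)\le9\ln n$ and $y(m,w)<\theta$ is binomial with mean at most $0.18n$. It is at most $0.2n$ except with probability $e^{-\Omega(n)}$. So at most $0.44n$ women are not heavy.

For (c), delete a man $m$ and a woman $w$, and condition on the costs in the remaining market. Fix one of its stable matchings with at least $n/2-1$ heavy women. Except with probability $e^{-\Omega(K)}$, at least $K/4$ of them are in the top $K$ of $m$. Each such $w'$ independently has $y(m,w')<\theta$ with probability $\theta$, and then prefers $m$ to her partner. Fewer than two do so with probability $e^{-\Omega(\ln^3n)}$.

Take a union bound over $m$, $w$, and the stable matchings of the smaller market. Part (c) follows from (b), since deleting a couple preserves stability. ∎

### B.2 Proof of Lemma 1

We may assume that $\ell=\ell_q<n$, so that $\ell>q\ln^4n$. Plant $\alpha$, sort the women by decreasing $y_w$, and fix $q$ men. Follow their paths one after another, stopping a path when it reaches a man already covered.

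A *draw* reveals the favorite suitor of a newly covered man who has one. It is a *repeat* if that woman was drawn before, in which case the path stops. If the paths cover more than $\ell$ men, there are at least $\ell-q$ draws and at most $q$ repeats.

By monotonicity, a draw by $m$ is a mixture of uniform distributions on initial segments of the sorted women, with $\alpha(m)$ omitted. A uniform element of a segment with length in $[2^i,2^{i+1})$ is among its first $2^i$ elements with probability at least $1/2$. We can therefore generate each draw so that, with conditional probability at least $1/2$, it first receives a *type* $i\in\{0,\dots,\lfloor\log_2n\rfloor\}$. A draw of type $i$ is uniform on the first $2^i$ women other than $\alpha(m)$.

Let $j=\lfloor\ell/(10\log_2n)\rfloor$. Except with probability $e^{-\Omega(\ell)}$, making $\ell-q$ draws produces at least $2j$ draws of some type $i$. If there are at most $q$ repeats, the first $j$ of these reveal at least $j-q$ of the first $2^i+1$ women. Each later draw of that type is then a repeat with conditional probability at least $(j-q-1)/n\ge j/(2n)$.

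Since $j^2/n=\Theta(q\ln^2n)$, comparison with a binomial variable bounds the probability of at most $q$ repeats by $e^{-\Omega(q\ln^2n)}$. A union bound over types, the at most $n^q$ starting sets, both sides, and stable matchings proves the lemma. ∎

### B.3 Proof of Lemma 2

Part (a) is Lemma 6(c).

By Markov's inequality, $|S_\succ|\le n^5$ except with probability $n^{-3}$. Put $d=\lceil6\log_2n\rceil$. If no member of a family can be dropped without changing its join, then its nonempty subfamilies have distinct joins. Such a family has at most $d$ members. Hence *every join of stable matchings is the join of at most $d$ of them*, and the same holds for meets.

**Part (b).** Put $j=\lceil\sqrt n\ln^2n\rceil$, $h=Kdj$, and $H=dh$. The statement about eliminations follows from Lemma 1 with $q=1$. We prove the stronger inequality
$$\min\{\tau(\alpha),\tau(\beta)\}\le\tau(\alpha\wedge\beta)+h\quad\text{whenever }\alpha\wedge\beta\text{ is early}.\tag{5}$$
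The proof applies to markets with $n$ or $n-1$ agents per side, with failure probability $O(n^{-3})$.

Fix a stable matching $\lambda$. In the *chain* from a woman $w$, she dismisses her partner and rejects all proposals. The unique free man proposes to the next woman on his suitor list at $\lambda$. Any woman other than $w$ keeps the better of her partner and the proposer. The chain stops if the free man's list is exhausted. It *reaches* $w$ and every woman who receives a proposal.

Let $\alpha\ge\lambda$ be stable with $\alpha(w)\ne\lambda(w)$. Let $\alpha_w$ be the least stable matching above $\lambda$ that gives $w$ the partner $\alpha(w)$. We claim that $\alpha(w)$ eventually proposes to $w$ in her chain, and that accepting him produces $\alpha_w$.

Before that proposal, no man is rejected by his $\alpha_w$-partner. At the first such rejection, the woman and the man she keeps would block $\alpha_w$. So no list is exhausted and the proposal occurs. Accepting it gives a matching that all men weakly prefer to $\alpha_w$.

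This matching is stable. A woman other than $w$ whom a man prefers to his partner has either rejected him or prefers her $\lambda$-partner to him. A blocking pair containing $w$ would also block $\alpha_w$. The claim follows from the minimality of $\alpha_w$. The women reached by then are exactly those whose partners differ in $\lambda$ and $\alpha_w$.

The matching $\alpha$ is the join of the matchings $\alpha_w$, and hence of at most $d$ of them. So if $\alpha$ changes the partners of at least $dj$ women, some chain reaches $j$ women, and its first $j$ are all among those changed.

When $\lambda=\alpha\wedge\beta$, the sets of women changed by $\alpha$ and $\beta$ are disjoint. A failure of (5) therefore gives two chains at an early matching whose first $j$ women are disjoint.

By Lemma 6, it suffices to bound this event in a planting with at least $n/2$ heavy women and all $x_m\le1/2$. Fix the two starting women. By monotonicity, each new woman reached by the first chain is heavy with conditional probability at least $(n/2-j)/n\ge1/3$. Except with probability $e^{-\Omega(j)}$, its first $j$ women include a set $U$ of at least $j/4$ heavy women.

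To reach $j$ women while avoiding those of the first chain, the second chain must reveal the favorite suitors of $j-1$ men whose lists are still unexamined. Each of these suitors lies in $U$ with conditional probability at least $\sum_{w\in U}p_{mw}/n\ge j\theta/(8n)$. All avoid $U$ with probability $e^{-\Omega(\ln^3n)}$. A union bound proves (5).

**Part (c).** We have $\tau(\alpha\vee\beta)+\tau(\alpha\wedge\beta)=\tau(\alpha)+\tau(\beta)$. Applying (5) at most $d$ times shows that, for $t\le2T$,
$$\tau(\overline\lambda(t))\le t+H,\qquad\tau(\underline\lambda(t))\ge t-H,\tag{6}$$
whenever these matchings exist. For meets, a step at which (5) does not apply already has clock above $2T$.

By the coupon-collector bound, $\tau(\mu)\le T-n$ w.h.p. By (a), every early matching has a rotation. Successive eliminations thus carry the clock from at most $T-n$ to above $2T$ in steps of at most $H$. This gives existence and the two remaining inequalities.

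**Part (d).** Suppose that $\alpha$ is early, $\tau(\alpha)\ge T-n$, and $w$ has at most one suitor. Her partner $m$ has her in his top $K$. Deleting $m$ and $w$ leaves a stable matching of the smaller market with clock at least $T-3n$.

Now fix $m$ and $w$ in advance, and condition on the smaller market. Let $\kappa$ be the meet of its stable matchings with clock at least $T-3n$, if there are any. By (6), $\tau(\kappa)\ge T-4n$, except with probability $O(n^{-3})$. Every man who prefers $w$ to his $\kappa$-partner would be a suitor of $w$ at $\alpha$.

The woman $w$ is inserted independently and uniformly into the men's lists. So the number $N$ of these men is a sum of independent indicators with mean $z\ge T/n-4$. Markov's inequality applied to $z^{-N}$ gives
$$\Pr[N\le1]\le ze^{1-z}=O\big(n^{-1}e^{-\sqrt{\ln n}}\ln n\big).$$
Independently, $w$ is in the top $K$ of $m$ with probability $K/n$. Summing over the $n^2$ pairs gives $O(Ke^{-\sqrt{\ln n}}\ln n+1/n)=o(1)$. ∎

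### B.4 Proof of Lemma 3

At an early matching, Lemma 6 shows that each agent is the favorite suitor of at most $2K$ agents. We also need the following estimate.

**Lemma 7.** *In a uniformly random market, w.h.p. every early matching has only $\widetilde O(\sqrt n)$ agents $a$ who lie on a cycle of $f$ or satisfy $f(a)\in\mathrm{Path}(f_2(a))$.*

*Proof.* Distinct cycles on one side are disjoint. Eliminating them separately gives a family in which no member is redundant for the join (for men) or the meet (for women). So each side has at most $d$ cycles, each of length at most $\ell_1$.

For the second condition, plant a matching with at least $n/2$ heavy women and all $x_m\le2K/n$. If $N$ counts the suitors of $a$ other than $b$ and $b'$, then
$$\Pr[\sigma_2(a)=b'\mid\sigma_1(a)=b]\le p_{ab'}\,\frac{\mathbb E\frac1{(N+1)(N+2)}}{\mathbb E\frac1{N+2}}.$$
For a woman this is at most $p_{ab'}\le2K/n$. For a man, $\mathbb EN=\Omega(n\theta)$, so by (4) it is at most $n/(\mathbb EN)^2$. Both bounds are $\widetilde O(1/n)$.

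Condition on the map $f$ on one side, assuming that its paths have size at most $\ell_1$ and its in-degrees are at most $2K$. There are at most $2Kn\ell_1$ pairs $(a,v)$ with $f(a)\in\mathrm{Path}(v)$. The desired count is therefore a sum of independent indicators with mean $\widetilde O(\sqrt n)$. Chernoff's bound and the planting union bound finish the proof. ∎

Let $c=|C|\ge1$. The window is defined without reference to agents' names. For parts (a)–(d), we may therefore fix a profile satisfying the preceding lemmas and take $C$ uniformly random, with its given numbers of men and women. Each man is then a contact with probability at most $(K+1)c/n$.

**Part (a).** At most $\tau(\lambda_1)-\tau(\lambda_0)\le9L$ men change partner within the window. One of them is a contact with probability $\widetilde O(Lc/n)=\widetilde O(n^{-\varepsilon})$.

It follows that members of $C$ keep their partners in the window, since the partner of a woman in $C$ is a contact.

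**Part (b).** The failure probability is at most $2n(c/n)^2=o(1)$.

**Part (c).** We treat men. The proof for women is the same, with $\lambda_0$ in place of $\lambda_1$. Call a man *touched* if his favorite suitor is in $C$. A $C$-cycle without touched men is a cycle of $f$.

Suppose that a $C$-cycle at a window matching $\alpha$ has a touched man. By (a) and Lemma 5, every touched man keeps his partner and his favorite suitor from $\alpha$ to $\lambda_1$. So does an untouched man on the cycle whose successor keeps his partner. Going backward around the cycle shows that it is also a $C$-cycle at $\lambda_1$, with the same touched men.

By (b), at $\lambda_1$ the cycle follows $f$ from untouched men, and $f$ or $f_2$ from touched men. Take consecutive touched men $a,a'$, possibly equal, and put $b=\sigma_1(a)$ and $b'=\sigma_1(a')$. Then
$$a'\in\mathrm{Path}(f(a))\cup\mathrm{Path}(f_2(a)),$$
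and this union also contains $f(a')=\lambda_1(b')$.

If $b=b'$, then either $f(a)$ lies on a cycle of $f$, or $f(a)\in\mathrm{Path}(f_2(a))$. By Lemma 7, only $\widetilde O(\sqrt n)$ women can play the role of $b$. One of them is in $C$ with probability $\widetilde O(c/\sqrt n)$.

For $b\ne b'$, list the women of $C$ in random order, fix the position of $b'$, and condition on the others. They determine at most $2Kc$ choices of $a$, and so at most $4Kc$ paths. These cover $\widetilde O(\sqrt{cn})$ men by Lemma 1. The woman $b'$ is uniform among at least $n-c$ women. Summing over her position gives probability $\widetilde O(c^{3/2}/\sqrt n)=o(1)$.

**Part (d).** By (a) and Lemma 5, a path that leads to a contact at a window matching still does so at $\lambda_1$. It suffices to treat $\lambda_1$.

Sample $q=\lceil n^{1/3+\varepsilon}\rceil$ men uniformly, independently of each other and of $C$. Their paths cover at most $\ell_q$ men. So they include a contact with probability at most $(K+1)c\ell_q/n=\widetilde O(n^{-\varepsilon/2})$. Whenever (d) fails at $\lambda_1$, the conditional probability of this event is at least $1-1/e$. Hence (d) fails with probability $o(1)$.

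**Part (e).** Here we keep $C$ fixed. There are at most $n^c$ markets obtained by deleting $C$ together with its partners in some matching. Each is uniformly random. Except with probability $n^{-9c}$, Lemma 1 holds in all of them with $q=c$.

Let $\alpha$ be stable for a profile $\succ'$ that agrees with $\succ$ outside $C$. Deleting $C\cup\alpha(C)$ leaves a stable matching of one of these markets. A rotation of $\succ'$ at $\alpha$ loses at most $c$ men and breaks into at most $c$ pieces. Each piece lies on a path of the smaller market, because a favorite suitor who is not deleted remains the favorite.

The rotation thus has at most $c+\ell_c$ men. It changes the clock by at most $K(c+\ell_c)=\widetilde O(n^{2/3-\varepsilon/2})$, which is less than $L$. ∎

### B.5 Proof of Lemma 4

By symmetry, we may fix a profile satisfying Lemma 2 and choose the $s$ sentinels uniformly at random. The argument does not depend on tie-breaking.

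Call $p=(m,r)$ a *mark* of the man $m$. A matching *passes* $p$ if it gives $m$ a rank greater than $r$. An early matching $\alpha$ passes exactly $\tau(\alpha)-n$ marks. Let $Q$ be the set of marks passed by $\lambda_1$ but not by $\lambda_0$, so that $|Q|\le9L$.

For $p\in Q$, let $t^-(p)$ be the smallest clock of a stable matching that passes $p$, and put $t^+(p)=\tau(\nu_p)$. For $|t-T|\le n$,
$$t^-(p)\le t\iff\overline\lambda(t)\text{ passes }p,\qquad t^+(p)<t\iff\underline\lambda(t)\text{ passes }p .$$
In particular, $t^-(p)\le T+4L$ and $t^+(p)\ge T-4L$.

Every candidate $\nu_p$ with clock in $[T-L,T+\delta]$ has $p\in Q$. Indeed, it lies in the window and has a rotation. Eliminating that rotation stays in the window and passes $p$.

We show that three events hold w.h.p.

*(i) Some candidate is at least $\overline\lambda(T-L/2)$ and has clock below $T$.*

At least $L/2-2H\ge L/3$ marks are passed by $\underline\lambda(T)$ but not by $\overline\lambda(T-L/2)$. They belong to at least $L/(3K)$ men, and any sentinel among these men supplies the required candidate. The failure probability is at most $e^{-sL/(3Kn)}\le e^{-K/3}$.

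*(ii) No candidate has clock in $[T-\delta,T+\delta]$.*

Its mark would be passed by $\underline\lambda(T+2\delta)$ but not by the smaller matching $\underline\lambda(T-\delta)$. There are at most $3\delta+2H$ such marks, and $(3\delta+2H)s/n=o(1)$.

*(iii) Any two candidates with marks in $Q$ are comparable.*

For $|t-T|\le4L$, the matching $\overline\lambda(t+H)$ has clock in $[t,t+2H]$. It is therefore above both $\overline\lambda(t)$ and $\underline\lambda(t)$. So at most $3H$ marks $p\in Q$ satisfy $t^-(p)\le t\le t^+(p)$.

Suppose that $\nu_p$ and $\nu_{p'}$ are incomparable, with $p,p'\in Q$ and $t^-(p)\le t^-(p')$. Then $\nu_p$ passes $p'$, so $t^-(p')\le t^+(p)$. Hence $t=\max\{t^-(p'),T-4L\}$ satisfies $t^-(p)\le t\le t^+(p)$. For each $p'$ there are thus at most $3H$ such marks $p$. The two marks belong to different men, so the failure probability is at most $3H|Q|(s/n)^2=\widetilde O(n^{-1/6})$.

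The candidate in (i) has clock at least $T-L/2-H\ge T-2L/3$, so line 2 applies. By (ii), $\tau(\nu)\le T-\delta$. The clock is strictly increasing among early matchings. By (ii) and (iii), $\nu$ is therefore above every candidate with clock in $[T-L,T+\delta]$. In particular, (i) gives $\nu\ge\overline\lambda(T-L/2)$, which covers all remaining cases. ∎

## C Omitted Material from Section 4

### C.1 Proof of Theorem 2(a)

Fix a man $m$. There is no reverse rotation at $\mu$, so $\Pi=\mathrm{Path}(\mu(m))$ ends at a woman without suitors. Call a rotation at $\mu$ *usable* if:

1. it changes the partner of no woman in $\Pi$, and none of its men ranks a woman of $\Pi$ between his old and new partners;
2. some woman $w'$ whose partner it changes ranks $m$ between her old and new partners.

**A usable rotation gives a manipulation.** Let $\beta$ be the result of eliminating it, and let $m$ move $w'$ to the top of his list. In the new profile $\beta$ is stable and $\mu$ is not. So the new DA matching $\mu'$ differs from $\mu$ and lies below $\beta$.

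At $\beta$ in the new profile, the women of $\Pi$ have their original partners and suitors. The last of them has no suitor, so she keeps her partner in $\mu'$ by Lemma 5. Applying that lemma backward along $\Pi$ gives $\mu'(m)=\mu(m)$. By Proposition 3, $\mu'$ is stable for the true profile. Hence $\mu'>\mu$, as required.

**A usable rotation exists w.h.p.** Condition on the proposals made by DA and on the women's costs for those proposals. This determines $\mu$, $\Pi$, and all $y_w$. The other costs $y(u,w)$ and the remaining orders in the men's lists are independent and uniform.

By Lemmas 1 and 6 and Proposition 2, we may assume that each man made at most $K$ proposals, at least $n/2$ women are heavy, and $|\Pi|\le\ell_1$. Put $\pi(w)=y_w/\sum_vy_v$, which is $\widetilde O(1/n)$.

Suppose that $u$ has not proposed to $w$. The number $N$ of his other suitors has mean within $K+1$ of $\sum_vy_v$. By (4),
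$$\Pr[\sigma_1(u)=w]=y_w\,\mathbb E\frac1{N+1}=\big(1\pm\widetilde O(1/n)\big)\pi(w).$$
Given this event, $y(u,w)$ is uniform on $[0,y_w]$. By the last inequality in (4), any specified woman lies between $\mu(u)$ and $w$ in his list with conditional probability $\widetilde O(1/n)$.

Let $n^{0.1}\le k\le n^{0.2}$, and sample $w_1,\dots,w_k$ independently from $\pi$, with indices taken cyclically. With probability $1-o(1)$, the sequence has these properties:

- its women are distinct, and none is in $\Pi$ or has received a proposal from $m$;
- no $\mu(w_i)$ has proposed to $w_{i+1}$;
- at least $k/4$ of its women are heavy.

For any such sequence, $\mu(w_1),\dots,\mu(w_k)$ is a rotation with probability $(1+o(1))\prod_i\pi(w_i)$. Given that it is, condition 1 fails with probability $\widetilde O(k\ell_1/n)=o(1)$. Condition 2 fails with probability $\prod_i(1-y_{w_i}/2)\le e^{-k\theta/8}=o(1)$.

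Each rotation of length $k$ corresponds to $k$ sequences. So the number $R$ of usable rotations with length in this range satisfies
$$\mathbb ER\ge(1-o(1))\sum_k\frac1k\longrightarrow\infty .$$
Distinct overlapping cycles cannot both be rotations, and the events that disjoint cycles are usable rotations are independent. Hence $\operatorname{Var}R\le\mathbb ER$, and Chebyshev's inequality gives $R>0$ w.h.p. ∎

### C.2 Proof of Theorem 2(b)

By Lemmas 2(a) and 4, w.h.p. the clocks of $\mu$ and $\nu=\Phi(\succ)$ equal the men's total ranks, and $\tau(\nu)\le T$. By Proposition 2, $\tau(\nu)-\tau(\mu)=o(n\ln n)$ in probability. Fix $\eta>0$. Only $o(n)$ men fall by more than $\eta\ln n$ positions from $\mu$ to $\nu$.

Any other man whose partner changes has a suitor at $\mu$ within $\eta\ln n$ positions below his DA partner. Condition on the women's lists and on each man's list down to that partner. This determines all suitors, while the rest of each man's list remains uniformly ordered.

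By Proposition 2, w.h.p. the men have at most $2n^2/\ln n$ suitors in total. The conditional expected number of men with a suitor so close is therefore at most
$$\frac{2n^2}{\ln n}\cdot\frac{\eta\ln n}{n-K}\le3\eta n .$$
By Markov's inequality, this number exceeds $\sqrt\eta\,n$ with probability at most $3\sqrt\eta$. Since $\eta$ is arbitrary, the fraction of men whose partners change tends to zero in probability. The same number of women change partners. ∎
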